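\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\tx}{\widetilde{\mathbf{x}}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\he}{\widehat{\mathbf{e}}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bOm}{\boldsymbol{\Omega}}
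\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\EG}{E_{\mathcal{G}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
{\bf\large On the Limits of Mixed Frequency Specification Tests:\\
Realized Variance Determines Testability for Exchangeable Regressors}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A regression on the time average of $m$ high-frequency observations is usually checked with a few fixed instruments. We ask when it can be checked at all, from $T$ periods, against weights of unknown shape. For i.i.d.\ periods within which the regressor is exchangeable, we give a necessary and sufficient condition for uniformly consistent testing. The condition holds for every such distribution of the regressor, with no moment assumption, and involves only the distribution of its realized variance. The errors are i.i.d.\ with bounded kurtosis and independent of the regressor, and the weights satisfy a fourth-moment condition. For i.i.d.\ regressors, a fixed forecasting gain is detectable exactly when $m=o(T^2)$ if the tails are at most cubic, and exactly when $m=o(T^{2/(\nu-2)})$ if the tail index is $\nu\in(2,3)$. With jumps or stochastic volatility there is no limit on $m$. We also find the exact condition for tests that are robust to heteroskedasticity in the realized variance and, under normal errors and moment conditions, the exact maximin power. For normal regressors with an arbitrary unknown covariance matrix, no test has worst-case power above its size once $m\ge T+2$. Multiplying such regressors by a nondegenerate volatility factor restores testability for every $m$ and all weights, under mixing and four moments.\\
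\textit{key words}: Mixed data sampling regression model; specification test; time averaging; realized variance; minimax testing.
\end{abstract}

\section{Introduction}

When a regressor is observed $m$ times per observation of the response, the simplest model uses its time average. Mixed data sampling (MIDAS) regressions \citep{GSV} estimate the aggregation weights instead. Tests of the first model against the second were developed by \citet{AGK}, \citet{Miller} and \citet{GR}. \citet{LR} studied the choice of instruments in the Durbin-Wu-Hausman version of the test, and proposed two fixed weighted averages for use when $m$ is large.

Fixed instruments direct power toward particular shapes of the weights. They leave open the underlying question: if $m$ is large relative to the number of periods $T$, can the data tell whether time averaging loses information? Work on high-dimensional regression suggests an answer. For designs with independent normal entries, the detection rate for a dense signal is $\sqrt m/T$, so that with an unknown error variance nothing can be detected when $m$ is much larger than $T^2$. See \citet{ITV}, \citet{ACP}, \citet{VG} and \citet{KV}. The test of \citet{ZC} attains this rate under fourth-moment conditions. In those designs the length of the regressor vector is nearly the same for all observations. High-frequency data often lack this property, because of heavy tails, jumps and changing volatility.

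In this paper, we answer the question for every distribution of the regressor under which periods are i.i.d.\ and the observations within a period are exchangeable. For i.i.d.\ errors with bounded kurtosis, and weights that satisfy a fourth-moment condition, time averaging can be tested consistently if and only if the sum of two explicit indices diverges. Both depend on the regressor only through its realized variance. The first index produces the barrier $m=T^2$. The second can move this barrier or remove it, but is lost if the null hypothesis allows heteroskedasticity. We then derive the exact maximin power in the regular case, and show that the barrier also disappears for conditionally normal regressors with stochastic volatility and arbitrary correlation within periods.

The building blocks of our tests are known. The cross-product statistic is a reweighted relative of those of \citet{ZC} and \citet{GC}. The variance statistics are of the types proposed by \citet{GQ}, \citet{Szroeter} and \citet{BP}; the last paper also uses the link between random coefficients and heteroskedasticity. The statistic in Theorem \ref{t2} is essentially the score statistic of \citet{Goeman}, and normal priors are a standard tool for lower bounds. Our contribution is the matching of upper and lower bounds for each distribution of the regressor, by tests that do not know this distribution. Section \ref{s2} states the theorems, and Section \ref{s3} gives the algorithms and examples. Proofs are in the appendices.

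We use the following notation. The vector $\bx_t\in\mathbb R^m$ holds the high-frequency observations of period $t$, and $\bX=[\bx_1,\ldots,\bx_T]'$. With $\one$ the vector of ones and $\mathbf J=\bI-\one\one'/m$, put
\[
\bar x_t=\one'\bx_t/m,\qquad \tx_t=\mathbf J\bx_t,\qquad q_t=|\tx_t|^2 .
\]
We call $q_t$ the realized variance, and $\cG$ is the $\sigma$-field generated by $(\bar x_t,q_t)_{t\le T}$. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm op}$ denote the Euclidean, Frobenius and operator norms. We write $a\wedge b=\min(a,b)$ and set $0/0=0$. Limits are taken as $T\to\infty$. Distributions and parameters may depend on $T$ unless they are called fixed. Except in Theorem \ref{t3}, $m\to\infty$ at an arbitrary rate.

\section{Testability Based on the Realized Variance}\label{s2}

Let $\bpi$ be a weight vector with $\one'\bpi=1$, and let $\bpi_0=\one/m$. The model is
\begin{equation}\label{model}
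y_t=\beta_0+\beta_1\bpi'\bx_t+u_t=\beta_0+\beta_1\bar x_t+\bd'\tx_t+u_t,\qquad \bd=\beta_1(\bpi-\bpi_0).
\end{equation}
Time averaging is correct when $\bd=\mathbf 0$. The coefficients $\beta_0$ and $\beta_1$ are unrestricted. Fix a constant $L\ge12$.

\begin{assump}\label{a1}
The vectors $\bx_1,\ldots,\bx_T$ are i.i.d., and the distribution of $\bx_t$ is invariant under permutations of its entries.
\end{assump}

\begin{assump}\label{a2}
The errors are i.i.d.\ and independent of $\bX$, with $Eu_t=0$, unknown variance $\tau^2\in(0,\infty)$, and $Eu_t^4\le L\tau^4$.
\end{assump}

Assumption \ref{a1} covers i.i.d.\ observations from any distribution, increments of any L\'evy process, and observations whose level, scale or entire distribution is redrawn each period. It requires no moments. It does not cover autoregressive regressors, which are taken up in Theorem \ref{t3}.

We measure the departure from time averaging by $r^2=|\bd|^2/(m-1)$. When $\bx_t$ has finite second moments, the \emph{forecasting gain} from the true weights is
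\[
g=\tau^{-2}\min_b\Var(\beta_1\bpi'\bx_t-b\bar x_t),
\]
which equals $r^2Eq_t/\tau^2$ under Assumption \ref{a1}. We call the weights \emph{regular} if
\begin{equation}\label{reg}
E\{(\bd'\tx_t)^4\mid \bar x_t,q_t\}\le Lr^4q_t^2\quad\text{almost surely.}
\end{equation}
This is not a smoothness or shape restriction. By Lemma \ref{l1} in Appendix \ref{A}, for $m\ge10$ it holds for every exchangeable regressor if the kurtosis $\kappa(\bd)=m\sum_j\delta_j^4/|\bd|^4$ is at most $L/2-2$. For large enough $L$, this includes $\pi_j\propto f(j/m)$ for any fixed continuous nonconstant $f\ge0$, such as the weights simulated by \citet{LR}, and all permutations of them. If the entries of $\bx_t$ are i.i.d.\ normal given a random mean and variance, then $\tx_t/|\tx_t|$ is uniform on a sphere given $(\bar x_t,q_t)$, and all weights are regular.

We consider two null hypotheses and, for $\rho>0$, one alternative:
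\begin{align*}
H_0&:\ \bd=\mathbf 0\text{ and Assumption \ref{a2} holds};\\
H_0^R&:\ \bd=\mathbf 0\text{ and }(u_1,\ldots,u_T)\text{ is independent of }\bX\text{ given }\cG;\\
H_a(\rho)&:\ r^2\ge\rho\tau^2,\text{ the weights are regular, and Assumption \ref{a2} holds}.
\end{align*}
The robust null $H_0^R$ contains $H_0$. It allows serially dependent errors and any heteroskedasticity driven by $(\bar x_t,q_t)$. A null hypothesis is \emph{testable} against $H_a(\rho)$ if, for some sequence of tests, the largest type I and type II error probabilities both tend to zero.

Let $q$ have the distribution of $q_t$, and let $\mu$ be a median of $q$. Define the correlation index and the volatility index by
\begin{equation}\label{index}
\cC=\frac{T^2}{m}\big\{E(1\wedge\rho q)\big\}^2,\qquad
\cV=T\,E\left\{\left(1\wedge\frac{\rho|q-\mu|}{1+\rho\mu}\right)^2\right\}.
\end{equation}
Both are finite and nondecreasing in $\rho$.

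\begin{thm}\label{t1}
Suppose Assumption \ref{a1} holds.
\begin{enumerate}[label=(\alph*)]
\item $H_0$ is testable against $H_a(\rho)$ if and only if $\cC+\cV\to\infty$.
\item $H_0^R$ is testable against $H_a(\rho)$ if and only if $\cC\to\infty$.
\item Fix $\alpha\in(0,1)$. Algorithm 1 of Section \ref{s3} has level $\alpha$ under $H_0^R$, and its smallest power over $H_a(\rho)$ tends to one if $\cC\to\infty$. Algorithm 2 has level $\alpha+O(T^{-1})$ under $H_0$, even without Assumption \ref{a1}. Under Assumption \ref{a1}, its smallest power tends to one if $\cV\to\infty$.
\item If $\cC+\cV\to0$, the smallest power of any test of $H_0$ is at most its size plus $o(1)$. If $\cC\to0$, the same is true for $H_0^R$.
\end{enumerate}
The impossibility statements remain true if the distribution of $\bx_t$ is known, the weights are nonnegative, and the errors are independent and normal given $\bX$.
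\end{thm}

The proof is in Appendix \ref{B}. Neither algorithm uses $\rho$, $\tau$ or the distribution of $\bx_t$.

The indices correspond to two traces that the omitted term leaves in $e_t=\bd'\tx_t+u_t$:
\begin{equation}\label{traces}
E(e_t\tx_t\mid\cG)=\frac{q_t\bd}{m-1},\qquad E(e_t^2\mid\cG)=\tau^2+r^2q_t .
\end{equation}
The first points in an unknown direction among $m-1$, and the search for it costs a factor $\sqrt m$. The second is a regression with one slope, which is positive whatever the direction of $\bd$. It is informative to the extent that $q_t$ varies across periods.

Under moment conditions the two traces can be combined optimally. Let $\he$ be the residual vector from regressing $y_t$ on $(1,\bar x_t)$, and let $\bar q$ be the mean of the $q_t$. Let $\bA$ have entries $A_{tt}=q_t-\bar q$ and $A_{ts}=\tx_t'\tx_s$ for $t\ne s$. Define
\[
\lambda_T=\frac{\he'\bA\he}{\sqrt2\,\|\bA\|\,|\he|^2/T},\qquad
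h^2=\frac{T^2}{m}+T\,\frac{\Var q}{(Eq)^2}.
\]
Write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{thm}\label{t2}
Suppose Assumption \ref{a1} holds and the errors are normal under both $H_0$ and $H_a(\rho)$. Suppose that $0<Eq<\infty$, that $Eq^2/(Eq)^2$ is bounded, and that the variables $(q-Eq)^2/\Var q$ are uniformly integrable. Let $h\to\infty$ and $h\rho Eq\to c\in(0,\infty)$. Then the smallest power over $H_a(\rho)$ of any test of $H_0$ with asymptotic level $\alpha$ is at most
\[
\Phi\big(c/\sqrt2-z_\alpha\big)+o(1).
\]
The test that rejects when $\lambda_T>z_\alpha$ has asymptotic size $\alpha$ and attains this bound.
\end{thm}

The proof is in Appendix \ref{C}. The smallest detectable gain is thus of order $1/h$. Theorem \ref{t2} also bears on the choice of instruments, since $\he'\bA\he=\sum_tz_t\widehat e_t$ for the single constructed variable
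\[
z_t=\tx_t'\sum_{s\ne t}\tx_s\widehat e_s+(q_t-\bar q)\widehat e_t .
\]
The first term aggregates period $t$ with weights learned from the other periods. The second has the form of the heteroskedasticity-based instruments of \citet{Lewbel}.

We now drop exchangeability and the independence of periods.

\begin{assump}\label{a3}
The regressor is $\bx_t=\sigma_t\mathbf v_t$, where
\begin{enumerate}[label=(\alph*)]
\item $\mathbf v_t\sim N(\mathbf 0,\bS)$ for an arbitrary unknown positive definite $\bS$ of any dimension $m\ge2$;
\item $\sigma_t>0$ is independent of $\mathbf v_t$ and has a fixed distribution with $E\sigma_t^4<\infty$;
\item $(\sigma_t,\mathbf v_t)$ is strictly stationary, with strong mixing coefficients bounded by a fixed sequence that tends to zero.
\end{enumerate}
\end{assump}

Any seasonal pattern of variances and correlations within the period is allowed. The $\mathbf v_t$ may also be consecutive blocks of a stationary normal AR(1) process whose coefficient $d$ has $|d|^m$ bounded away from one.

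\begin{thm}\label{t3}
Suppose Assumptions \ref{a2} and \ref{a3} hold. The weights need not be regular.
\begin{enumerate}[label=(\alph*)]
\item If $\sigma_t$ is not constant, the power of Algorithm 2 tends to one along every sequence of models with $\sqrt Tg\to\infty$, whatever $m$, $\bS$ and $\bpi$ are.
\item If $m\ge T$ and $\sqrt Tg_0\to0$, the smallest power of any test over the models with $g\ge g_0>0$ is at most its size plus $o(1)$.
\item If $\sigma_t$ is constant and $m\ge T+2$, then for every $T$ and every $g_0>0$, the infimum of the power of any test over the models with $g\ge g_0$ is at most its size.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{D}. Part (c) is a finite-sample relative of an impossibility result of \citet{VG} for unknown covariance matrices. By part (a), this impossibility disappears under any fixed amount of volatility variation.

\section{Algorithms and Examples}\label{s3}

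Without moment conditions, a few periods can dominate $\lambda_T$. The algorithms limit their influence at several scales and combine the results. Ties among the $q_t$ are broken by the time index.

\medskip
\noindent\textbf{Algorithm 1} [Correlation test]
\begin{enumerate}
\item For each $k\ge1$ such that at least $n_k=\lceil2^k\sqrt m\rceil$ of the $q_t$ are positive, let $q^*$ be the $n_k$-th largest of them. Put $\omega_t=\{q^*/\max(q_t,q^*)\}^{1/2}$.
\item Regress $\omega_ty_t$ on $(\omega_t,\omega_t\bar x_t)$, with residuals $\widehat e_t$. Put $\widehat\bxi_t=\widehat e_t\omega_t\tx_t$ and
\[
\Gamma_k=\sqrt{m-1}\,\sum_{t\ne s}\widehat\bxi_t'\widehat\bxi_s\Big/\sum_t|\widehat\bxi_t|^2 .
\]
\item Reject if $\Gamma_k>2k/\sqrt\alpha$ for some $k$.
\end{enumerate}

\noindent\textbf{Algorithm 2} [Variance test] All regressions are of $y_t$ on $(1,\bar x_t)$.
\begin{enumerate}
\item Let $\widehat\tau^2$ be the mean squared residual from the regression on the $\lfloor T/4\rfloor$ periods with the smallest $q_t$.
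\item For $1\le k\le T/2$, let $F_k$ be the mean squared residual from the regression on the $k$ periods with the largest $q_t$, divided by $\widehat\tau^2$. On the other $T-k$ periods, let $\he$ be the residual vector from a separate regression, $\bar q$ the mean of the $q_t$, and $\bD_k=\diag(q_t-\bar q)$. Put
\[
\Lambda_k=\he'\bD_k\he/(\widehat\tau^2\|\bD_k\|).
\]
\item Define $\Lambda_*$ in the same way from all periods and the diagonal matrix $\bD_*$ with entries $T^{-1}\sum_s\sign(q_t-q_s)$.
\item With $c_\alpha=\{18(L+1)/\alpha\}^{1/2}$, reject if $\Lambda_*>c_\alpha$ or if $\max(F_k,\Lambda_k)>c_\alpha k$ for some $k$.
\end{enumerate}

Algorithm 2 uses only three numbers per period, $(y_t,\bar x_t,q_t)$. The critical values in both algorithms come from Chebyshev's inequality and are conservative. We do not study their finite-sample calibration.

The next result evaluates the indices in the leading cases.

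\begin{cor}\label{c1}
Suppose Assumption \ref{a1} holds. In (a) and (b), the entries of $\bx_t$ are i.i.d.\ copies of a fixed nondegenerate variable $x$, and $\rho=g_0/Eq$ for a fixed gain $g_0>0$.
\begin{enumerate}[label=(\alph*)]
\item If $P(|x|>s)=O(s^{-3})$, then $H_0$ is testable against $H_a(\rho)$ if and only if $m=o(T^2)$.
\item If $P(|x|>s)\asymp s^{-\nu}$ as $s\to\infty$, with $2<\nu<3$, then $H_0$ is testable against $H_a(\rho)$ if and only if $m=o(T^{2/(\nu-2)})$.
\item If $q$ converges in distribution to a nondegenerate limit, then $H_0$ is testable against $H_a(\rho)$ whenever $\sqrt T\rho\to\infty$, however fast $m$ grows.
\end{enumerate}
\end{cor}

The proof is in Appendix \ref{E}. Part (c) applies to the increments of a fixed L\'evy process over $m$ equal subintervals of the period. There $q$ converges to the quadratic variation, which is nondegenerate exactly when the process has jumps. It also applies when $\bx_t\sim N(\mathbf 0,\sigma_t^2\bI/m)$ given $\sigma_t>0$, and $\sigma_t$ has a fixed nondegenerate distribution.

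\begin{remark}
Fixed linear instruments cannot give such guarantees. Let $\bx_t\sim N(\mathbf 0,\bI)$, and suppose a test uses $\bx_t$ only through $\bar x_t$ and $\Upsilon'\bx_t$, where $\Upsilon$ has fewer than $m-1$ columns. If $\bd$ is orthogonal to these columns, then $\bd'\tx_t$ is independent of $(\bar x_t,\Upsilon'\bx_t)$. The test then sees data with a null distribution, however large the gain.
\end{remark}

\begin{remark}
Some condition like (\ref{reg}) is needed in Theorem \ref{t1}. Suppose each period has one nonzero entry, at a uniformly random position and with an absolute value drawn from a fixed nondegenerate distribution. Then $\cV\asymp T$ for fixed $\rho$. But for $\bd=(b,-b,0,\ldots,0)'$, the data coincide with null data with probability $(1-2/m)^T$, whatever $b$ is.
\end{remark}

\begin{remark}
Testing beyond $m=T^2$ has a price. Algorithm 2 can also reject when time averaging is correct but the error variance increases with $q_t$. Since $\cC\le T^2/m$, Theorem \ref{t1}(b) shows that no method can separate the two explanations uniformly in this range.
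\end{remark}

\section{Conclusion}

For i.i.d.\ periods with exchangeable entries and regular weights, the distribution of the realized variance determines whether time averaging can be tested. The barrier $m=T^2$ binds for i.i.d.\ regressors with at most cubic tails, and it limits all tests of the robust null. When the errors are i.i.d.\ and independent of the regressor, heavier tails move the barrier, and jumps or stochastic volatility remove it.

For serially correlated regressors we have treated only the conditionally normal case. A necessary and sufficient condition for general dependent regressors, and power results under serially dependent errors, remain open.

\appendix

\section{Conditional Moment Bounds}\label{A}

In Appendices \ref{A}--\ref{C}, Assumption \ref{a1} holds, $\EG$ denotes expectation given $\cG$, and $C$ denotes constants that depend only on $L$. Given $\cG$, the vectors $\tx_t$ are independent. Each has exchangeable entries that sum to zero, and has squared length $q_t$. Hence
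\begin{equation}\label{mom}
\EG\tx_t=\mathbf 0,\qquad \EG\tx_t\tx_t'=\frac{q_t}{m-1}\mathbf J .
\end{equation}
This gives (\ref{traces}). Write $w_t=\bd'\tx_t$, $e_t=w_t+u_t$ and $V_t=\EG e_t^2$.

\begin{lem}\label{l1}
If $m\ge10$, then $\EG w_t^4\le\{2\kappa(\bd)+4\}r^4q_t^2$.
\end{lem}

\begin{proof}
Let $a_k=\sum_j\delta_j^k$, $b_k=\sum_j\widetilde x_{tj}^k$ and $(m)_k=m(m-1)\cdots(m-k+1)$. Expand $w_t^4$, group the terms by their pattern of equal indices, and use $a_1=b_1=0$. The average of $w_t^4$ over all permutations of $\tx_t$ is
\begin{multline*}
\frac{a_4b_4}{m}+\frac{4a_4b_4+3(a_2^2-a_4)(b_2^2-b_4)}{(m)_2}
+\left\{\frac{6}{(m)_3}+\frac{9}{(m)_4}\right\}(a_2^2-2a_4)(b_2^2-2b_4).
\end{multline*}
Here $b_4\le b_2^2=q_t^2$, $a_4=\kappa(\bd)a_2^2/m\le a_2^2$ and $a_2=(m-1)r^2$. So the average is at most $r^4q_t^2$ times
\[
\kappa(\bd)\Big(1+\frac4m\Big)+3+\frac6{m-2}+\frac9{(m-2)(m-3)}\le2\kappa(\bd)+4.\qedhere
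\]
\end{proof}

Since $L\ge3$, a linear combination of independent centered variables with kurtosis at most $L$ again has kurtosis at most $L$. For regular weights and under Assumption \ref{a2}, this applies, given $\cG$, to the $e_t$ and to their $\cG$-measurable linear combinations.

\begin{lem}\label{l2}
Suppose Assumption \ref{a2} and (\ref{reg}) hold, and restrict attention to a $\cG$-measurable set of periods. Let a number $V\ge\max_tV_t$, a matrix $\bD=\diag(d_t)$, and an orthogonal projection $\bP$ of rank at most two be $\cG$-measurable. Let $\bO$ have zero diagonal and off-diagonal entries $\tx_t'\tx_s$. Put
\[
\he=(\bI-\bP)\be,\qquad N=\frac{\sum_tq_t}{\sqrt{m-1}},\qquad W=VN^2+\frac{r^2N^3}{\sqrt m}.
\]
Then
\begin{align}
\EG\Big|\he'\bD\he-\sum_td_tV_t\Big|&\le CV\|\bD\|,& \EG|\bD\he|&\le CV^{1/2}\|\bD\|,\label{dia}\\
\EG\Big|\he'\bO\he-\frac{r^2}{m-1}\sum_{t\ne s}q_tq_s\Big|&\le C(VW)^{1/2},& \EG|\bO\he|&\le CW^{1/2}.\label{off}
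\end{align}
The bounds also hold if all $u_t$ are replaced by zero, or if $(\tx_t,u_t)$ is multiplied by a positive $\cG$-measurable number $\omega_t$, with $q_t$, $e_t$ and $V_t$ redefined accordingly.
\end{lem}

\begin{proof}
We use only (\ref{mom}), the kurtosis bounds, and conditional independence, all of which survive the stated changes. For symmetric $\bB$,
\[
|\he'\bB\he-\be'\bB\be|\le2|\bP\be||\bB\be|+\|\bB\||\bP\be|^2,\qquad
|\bB\he|\le|\bB\be|+\|\bB\||\bP\be| .
\]
Also $\EG|\bP\be|^2\le2V$, $\EG|\bP\be|^4\le4LV^2$ and $\EG\|\bO\|^2\le N^2$. By the Cauchy-Schwarz inequality, it remains to control the mean and variance of $\be'\bB\be$ and the mean of $|\bB\be|^2$.

The form $\be'\bD\be$ has conditional mean $\sum d_tV_t$ and variance at most $LV^2\|\bD\|^2$, and $\EG|\bD\be|^2\le V\|\bD\|^2$. This proves (\ref{dia}).

Next, $\be'\bO\be=\sum_{t\ne s}\bxi_t'\bxi_s$ with $\bxi_t=e_t\tx_t$. Since $\EG\bxi_t=q_t\bd/(m-1)$, its mean is the centering term in (\ref{off}). Put $S=\sum_tq_t$. Splitting the sum into its degenerate and linear parts bounds its conditional variance by
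\begin{equation}\label{hoef}
2\sum_{t\ne s}\EG(\bxi_t'\bxi_s)^2+\frac{4S^2}{(m-1)^2}\sum_t\EG(e_t^2w_t^2).
\end{equation}
By (\ref{mom}), $(\tx_t'\tx_s)^2$ has mean $q_tq_s/(m-1)$ given $\cG$ and either one of the two periods. Therefore
\[
\EG(\bxi_t'\bxi_s)^2\le\tfrac12\EG\{(e_t^4+e_s^4)(\tx_t'\tx_s)^2\}\le\frac{LV^2q_tq_s}{m-1}.
\]
Moreover $\EG(e_t^2w_t^2)\le LVr^2q_t$, so (\ref{hoef}) is at most $CVW$. Finally,
\[
\EG|\bO\be|^2=\sum_t\frac{q_t}{m-1}\EG\Big|\sum_{s\ne t}\bxi_s\Big|^2
\le\frac S{m-1}\Big(VS+\frac{r^2S^2}{m-1}\Big)\le CW.\qedhere
\]
\end{proof}

We also use two elementary facts. First, a sum of independent $[0,1]$-valued variables whose mean diverges, divided by that mean, tends to one in probability. Second, if $q'$ is an independent copy of $q$ and $a>0$, then
\begin{equation}\label{sym}
\tfrac12E(1\wedge a|q-\mu|)^2\le E(1\wedge a|q-q'|)^2\le4\inf_bE(1\wedge a|q-b|)^2,
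\end{equation}
where the squares are inside the expectations. The left inequality holds because, given $q$, we have $|q-q'|\ge|q-\mu|$ with probability at least $1/2$. The right one follows from the triangle inequality.

\section{Necessary and Sufficient Conditions for Testability}\label{B}

\begin{proof}[Proof of Theorem \ref{t1}]
Steps 1--4 prove (c). For the power statements it is enough to consider an arbitrary sequence of alternatives. Since the indices are monotone in $\rho$, we may then take $\rho=r^2/\tau^2$. Throughout, $a=\rho/(1+\rho\mu)$.

\medskip\noindent\emph{Step 1: level of Algorithm 1.}
Under $H_0^R$, conditioning on $y_1,\ldots,y_T$ in addition to $\cG$ does not change the distribution of the $\tx_t$. It fixes $\widehat e_t$, $\omega_t$ and $|\widehat\bxi_t|$. By (\ref{mom}), $\sum_{t\ne s}\widehat\bxi_t'\widehat\bxi_s$ has conditional second moment $2\sum_{t\ne s}|\widehat\bxi_t|^2|\widehat\bxi_s|^2/(m-1)$. So $\Gamma_k$ has conditional second moment at most $2$, and the rejection probability is at most $\sum_k\alpha/(2k^2)\le\alpha$.

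\medskip\noindent\emph{Step 2: power of Algorithm 1.}
Fix $k$. The sum $\sum_t(1\wedge\rho q_t)$ has mean $(m\cC)^{1/2}$, so it exceeds $2n_k$ with probability tending to one. Work on this $\cG$-measurable event, on which $\Gamma_k$ is defined.

The rescaled realized variances are $q_t^\circ=q_t\wedge q^*$. Their sum $S$ is at least $n_kq^*\ge2q^*$, so $\sum_{t\ne s}q_t^\circ q_s^\circ\ge S^2/2$. Apply Lemma \ref{l2} to the rescaled data with $V=\tau^2+r^2q^*$, and put
\[
\ell=\frac{r^2N}{V}=\frac{\rho S}{\sqrt{m-1}\,(1+\rho q^*)} .
\]
If $\rho q^*\ge1$, then $\rho S/(1+\rho q^*)\ge n_k/2$. If $\rho q^*<1$, then $\rho S\ge\sum_t(1\wedge\rho q_t)-n_k\ge n_k$, which gives the same bound. Hence $\ell\ge2^{k-1}$.

By (\ref{off}) and Markov's inequality, $\sum_{t\ne s}\widehat\bxi_t'\widehat\bxi_s\ge r^2N^2/4$ except with conditional probability $C\ell^{-1/2}$. Also
\[
\EG\sum_t|\widehat\bxi_t|^2\le2VS+2q^*\EG|\bP\be|^2\le4VS,
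\]
so $\sum_t|\widehat\bxi_t|^2\le\ell^{1/2}VS$ except with conditional probability $4\ell^{-1/2}$. When both inequalities hold, $\Gamma_k\ge\ell^{1/2}/4$, which exceeds $2k/\sqrt\alpha$ if $k$ is large. The limiting type II error is thus at most $C2^{-k/2}$ for every large $k$, and hence is zero.

\medskip\noindent\emph{Step 3: level of Algorithm 2.}
Condition on $\bX$, which may be arbitrary. For a regression on any of the selected sets, $\he=\bM\bu$ with $\bM=\bI-\bP$ and $\bP$ of rank at most two. If $\tr\bD=0$, then $\bu'\bM\bD\bM\bu$ has mean $-\tau^2\tr(\bD\bP)$ and variance at most $(L-1)\tau^4\|\bD\|^2$. Therefore
\begin{equation}\label{null}
E\{(\bu'\bM\bD\bM\bu)^2\mid\bX\}\le(L+1)\tau^4\|\bD\|^2 .
\end{equation}
The numerator of $F_k$ is at most an average of $k$ squared errors, so its second moment is at most $L\tau^4$. With $n=\lfloor T/4\rfloor$, we have $n\widehat\tau^2=|\bu|^2-|\bP\bu|^2$ on the periods concerned. The Chebyshev and Markov inequalities give $P(\widehat\tau^2<\tau^2/2)\le(16L+8)/n$. The rejection probability is therefore at most
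\[
\frac{16L+8}{n}+\frac{4(L+1)}{c_\alpha^2}\Big(1+2\sum_{k\ge1}k^{-2}\Big)\le\alpha+O(T^{-1}).
\]

\medskip\noindent\emph{Step 4: power of Algorithm 2.}
Put $v=\tau^2+r^2\mu$, so that $a=r^2/v$. Fix $k\ge3$ and $K>1$, and choose $B>2c_\alpha k^2K$. With probability tending to one, at least $T/4$ periods have $q_t\le\mu$, and then $\EG\widehat\tau^2\le v$. Hence $P(\widehat\tau^2>Kv)\le1/K+o(1)$. There are two cases, both $\cG$-measurable.

Suppose first that $V_t>Bv$ for all of the $k$ periods with the largest $q_t$. Form $\lfloor k/3\rfloor$ disjoint triples from them. On each triple choose a unit vector $\mathbf n$ orthogonal to the two regressors. The residual sum of squares of the $k$ periods is at least $(\mathbf n'\be)^2$ for each triple. Given $\cG$, the variables $\mathbf n'\be$ are independent and centered, with variance at least $Bv$ and kurtosis at most $L$. By the Paley-Zygmund inequality, each satisfies $(\mathbf n'\be)^2\ge Bv/2$ with probability at least $1/(4L)$. If one of them does and $\widehat\tau^2\le Kv$, then $F_k\ge B/(2kK)>c_\alpha k$.

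Otherwise $V_t\le Bv$ for all of the other $T-k$ periods. By (\ref{dia}), in this case
\[
\frac{\he'\bD_k\he}{v\|\bD_k\|}=a\|\bD_k\|+O_p(1).
\]
Deleting $k$ periods breaks at most $k$ of the pairs $(2i-1,2i)$, so
\[
2a^2\|\bD_k\|^2\ge\sum_{i\le T/2}(1\wedge a|q_{2i-1}-q_{2i}|)^2-k .
\]
By (\ref{sym}), the sum has mean at least $\lfloor T/2\rfloor\cV/(2T)$, and so it diverges in probability. Thus, in this case, $\widehat\tau^2\le Kv$ implies $\Lambda_k>c_\alpha k$ outside an event of vanishing probability.

The limiting type II error is at most $1/K+\{1-1/(4L)\}^{\lfloor k/3\rfloor}$. Letting $K$ and $k$ grow proves (c).

If $\cC+\cV\to\infty$, every subsequence has a further subsequence along which one index diverges. Rejecting when either algorithm rejects therefore gives power tending to one for each $\alpha$. Letting $\alpha\to0$ slowly enough proves sufficiency in (a). The same argument with Algorithm 1 alone proves sufficiency in (b).

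\medskip\noindent\emph{Step 5: a prior on the weights.}
Take $\beta_0=0$, standard normal errors, and $\bd\sim N(\mathbf 0,4\rho\mathbf J)$ independent of $(\bX,\bu)$. As $m\to\infty$, $r^2/\rho\to4$ and $\kappa(\bd)\to3$ in probability. By Lemma \ref{l1}, the prior probability of $H_a(\rho)$ tends to one. Use the same nonrandom $\beta_1$ under the null and the alternative, and take it so large that $\bpi=\bpi_0+\bd/\beta_1$ is nonnegative with probability tending to one. It is then enough to compare the mixture with a single null distribution.

Given $\bX$, the vector with entries $y_t-\beta_1\bar x_t$ has mixture distribution $N(\mathbf 0,\bOm)$, where $\bOm=\bI+4\rho\mathbf G$ and $G_{ts}=\tx_t'\tx_s$. For $H_0^R$, take independent errors with conditional distributions $N(0,1+4\rho q_t)$. For $H_0$, take i.i.d.\ $N(0,1+4\rho\mu)$ errors. Let $\mathcal K_R$ and $\mathcal K$ be the conditional Kullback-Leibler divergences of the mixture from these two nulls. Put $\Delta=\det\bOm/\prod_t\Omega_{tt}\in(0,1]$ and $\psi(z)=z-1-\log z$. Then
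\begin{equation}\label{KL}
2\mathcal K_R=-\log\Delta,\qquad 2\mathcal K=\Psi-\log\Delta,\qquad
\Psi=\sum_t\psi\Big(\frac{1+4\rho q_t}{1+4\rho\mu}\Big).
\end{equation}

\medskip\noindent\emph{Step 6: bounds for $\Delta$ and $\Psi$.}
Put $\theta_t=4\rho q_t/(1+4\rho q_t)$ and $\Theta=\sum_t\theta_t$, so that $E\Theta\le4(m\cC)^{1/2}$. Let $\bOm_t$ be the leading $t\times t$ block of $\bOm$, and let $\mathbf Y_t$ have rows $\tx_1',\ldots,\tx_t'$. The Schur complement formula gives
\[
\frac{\det\bOm_t}{\Omega_{tt}\det\bOm_{t-1}}=1-\frac{4\rho\,\tx_t'\boldsymbol\Pi_{t-1}\tx_t}{\Omega_{tt}},\qquad
\boldsymbol\Pi_{t-1}=4\rho\,\mathbf Y_{t-1}'\bOm_{t-1}^{-1}\mathbf Y_{t-1}.
\]
Since $(\bOm_{t-1}^{-1})_{ss}\ge1/\Omega_{ss}$, we have $\tr\boldsymbol\Pi_{t-1}=\tr(\bI-\bOm_{t-1}^{-1})\le\Theta$. By (\ref{mom}), the displayed ratio has mean at least $1-\theta_t\Theta/(m-1)$ given $\cG$ and the earlier periods. The ratios are positive and their product is $\Delta$. Successive conditioning shows that, if $\Theta\le(m-1)/2$,
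\begin{equation}\label{det}
\EG\Delta\ge\prod_t\Big(1-\frac{\theta_t\Theta}{m-1}\Big)\ge\exp\Big(-\frac{2\Theta^2}{m-1}\Big).
\end{equation}

Let $\mathcal E$ be the event that $a|q_t-\mu|\le1/8$ for all $t$. The argument of $\psi$ in (\ref{KL}) differs from one by at most $4a|q_t-\mu|$, and $\psi(z)\le(z-1)^2$ for $z\ge1/2$. Hence, if $64\cV\le T$,
\begin{equation}\label{psi}
P(\mathcal E)\ge(1-64\cV/T)^T,\qquad E(\Psi1_{\mathcal E})\le16\cV .
\end{equation}

\medskip\noindent\emph{Step 7: conclusion.}
If $\cC\to0$, then $\Theta^2/m\to0$ in probability. By (\ref{det}) and $\Delta\le1$, $\mathcal K_R\to0$ in probability. If also $\cV\to0$, then (\ref{psi}) gives $\mathcal K\to0$ in probability. The distribution of $\bX$ is the same under all hypotheses. Pinsker's inequality and bounded convergence show that the total variation distances tend to zero, which proves (d).

Suppose now that $\cC+\cV$ is bounded along a subsequence. By (\ref{psi}) and Markov's inequality, there are constants $p_0>0$ and $K$ such that, eventually, the $\cG$-measurable event $\{\Psi\le K,\ \Theta\le K\sqrt m\}$ has probability at least $p_0$. On this event, (\ref{det}) gives $\EG\Delta\ge p_1$ for a constant $p_1>0$. Since $\Delta\le1$, we have $\Delta\ge p_1/2$ with conditional probability at least $p_1/2$. So $\mathcal K$ is bounded by a constant with probability at least $p_0p_1/2$.

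For two distributions with Kullback-Leibler divergence $\mathcal K$, the error probabilities of any test sum to at least $e^{-\mathcal K}/2$ \citep[Lemma 2.6]{Tsybakov}. Applying this given $\bX$ shows that the sum stays bounded away from zero. This proves necessity in (a). Omitting $\Psi$ and using $\mathcal K_R$ proves necessity in (b).
\end{proof}

\section{Test Statistic $\lambda_T$ and the Maximin Power}\label{C}

\begin{proof}[Proof of Theorem \ref{t2}]
Rescale the regressor so that $Eq=1$. Write $\bA=\bD+\bO$ with $\bD=\diag(q_t-\bar q)$. We first show that
\begin{equation}\label{design}
\|\bD\|^2+\frac{\sum_{t\ne s}q_tq_s}{m-1}\sim h^2,\qquad \|\bA\|\sim h,\qquad
\max_tq_t+\|\bA\|_{\rm op}=o_p(h),
\end{equation}
where $\sim$ means that the ratio tends to one in probability.

Uniform integrability gives $\|\bD\|^2=T\Var q+o_p(h^2)$ and $\max_t|q_t-1|=o_p(h)$. Boundedness of $Eq^2$ gives $\sum_{t\ne s}q_tq_s\sim T^2$. This proves the first claim.

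Given $\cG$, the variables $(\tx_t'\tx_s)^2$, $t<s$, are uncorrelated, because their means do not change on conditioning on one of the two periods. Also $\EG(\tx_t'\tx_s)^4\le q_t^2q_s^2/(m-1)$. So the conditional variance of $\|\bO\|^2$ has mean $O(T^2/m)=o(h^4)$, which proves the second claim.

For the third, expand $\tr\bO^4$ over closed walks with four, three and two distinct indices:
\[
E\tr\bO^4\le\frac{T^4}{(m-1)^3}+\frac{2T^3Eq^2}{(m-1)^2}+\frac{T^2(Eq^2)^2}{m-1}
=O\Big(\frac{h^4}m+\frac{h^4}T+h^2\Big)=o(h^4).
\]

\medskip\noindent\emph{Size and power.}
The statistic is scale invariant, so take $\tau=1$. Let $\bM$ be the residual projection. The matrix $\bM\bA\bM-\bA$ has rank at most four and operator norm $o_p(h)$, and $\tr\bA=0$. The central limit theorem for weighted sums of $\chi_1^2$ variables, applied given $\bX$, yields
\[
\bu'\bM\bA\bM\bu/(\sqrt2h)\xrightarrow{d}N(0,1).
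\]
This proves the claim about the size.

Along any sequence of alternatives, pass to a subsequence on which $r^2h\to c'\in[c,\infty]$. In Lemma \ref{l2}, $N=O_p(h)$ and $\sum_td_tV_t=r^2\|\bD\|^2$. With $V=1+r^2\max_tq_t$, the lemma and (\ref{design}) give
\[
\he'\bA\he=r^2h^2\{1+o_p(1)\}+O_p\{Vh+(Vr^2h^3)^{1/2}\},\qquad |\he|^2/T=O_p(V).
\]
If $c'=\infty$, then $r^2h/V\to\infty$, and hence $\lambda_T\to\infty$, in probability.

If $c'<\infty$, apply the lemma instead with $u_t$ replaced by zero and $V=r^2\max_tq_t=o_p(1)$. Since $m\to\infty$, now $W=o_p(h^2)$. Hence
\[
\bw'\bM\bA\bM\bw=c'h+o_p(h),\qquad |\bA\bM\bw|=o_p(h).
\]
Given $\bX$, the cross term $\bu'\bM\bA\bM\bw$ is centered with variance at most $|\bA\bM\bw|^2$, so it is $o_p(h)$. Also $|\he|^2/T\to1$ in probability. Therefore $\lambda_T\xrightarrow{d}N(c'/\sqrt2,1)$, and the limiting power is at least $\Phi(c/\sqrt2-z_\alpha)$.

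\medskip\noindent\emph{Optimality.}
Fix $\varepsilon>0$ and put $\rho_1=(1+\varepsilon)\rho$, which tends to zero. Use the prior of Step 5 with $\rho_1$ in place of $4\rho$. It still concentrates on $H_a(\rho)$. Take null errors $N(0,1+\rho_1)$. Given $\bX$, the covariance matrix of the mixture, divided by the null variance, is $\bI+\bB$ with
\[
\bB=\frac{\rho_1}{1+\rho_1}\{\bA+(\bar q-1)\bI\}.
\]
Since $\|(\bar q-1)\bI\|=O_p(1)$, (\ref{design}) gives $\|\bB\|\to(1+\varepsilon)c$ and $\|\bB\|_{\rm op}\to0$ in probability. Let $b_i$ be the eigenvalues of $\bB$. Under the null, with $\zeta_i$ i.i.d.\ standard normal given $\bX$, the log likelihood ratio is
\[
\frac12\sum_i\Big\{\frac{b_i\zeta_i^2}{1+b_i}-\log(1+b_i)\Big\}
=\frac12\sum_ib_i(\zeta_i^2-1)-\frac14\|\bB\|^2+o_p(1).
\]
It converges in distribution to $N(-d^2/2,d^2)$ with $d=(1+\varepsilon)c/\sqrt2$. By the Neyman-Pearson lemma and Le Cam's third lemma, the limiting average power is at most $\Phi(d-z_\alpha)$. Let $\varepsilon\to0$.
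\end{proof}

\section{Regressors with Arbitrary Covariance}\label{D}

\begin{proof}[Proof of Theorem \ref{t3}]
Normalize $E\sigma_t^2=1$.

(a) Let $b$ attain the minimum in the definition of $g$. In this proof, $w_t=\beta_1\bpi'\bx_t-b\bar x_t$ and $s^2=Ew_t^2=g\tau^2$. The distribution of $q_t$ is continuous, and $H(z)=E\sign(z-q_t)$ is nondecreasing. We claim that
\begin{equation}\label{assoc}
E\{H(q_t)w_t^2\}\ge c_0s^2,
\end{equation}
where $c_0>0$ depends only on the distribution of $\sigma_t$.

Drop the index $t$. Diagonalizing $\bS^{1/2}\mathbf J\bS^{1/2}$ gives $q=\sigma^2Q$ with $Q=\sum_il_i\zeta_i^2$, and $w=\sigma\sum_if_i\zeta_i$. Here the $\zeta_i$ are i.i.d.\ standard normal, the $l_i\ge0$ are not all zero, and $\sum f_i^2=s^2$. The cross terms in $E\{H(q)w^2\}$ vanish by sign symmetry. Given all other variables, $H(q)$ is nondecreasing in $\zeta_i^2$, so the two have nonnegative conditional covariance. With $(\sigma_*,Q_*)$ an independent copy of $(\sigma,Q)$, it follows that
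\[
E\{H(q)w^2\}\ge s^2E\{\sigma^2H(q)\}
=s^2E\{(\sigma^2-\sigma_*^2)_+\sign(\sigma^2Q-\sigma_*^2Q_*)\}.
\]

For $z>1$, symmetry gives $E\sign(zQ-Q_*)=P(1/z<Q_*/Q<z)$. Since $EQ^2\le3(EQ)^2$, the Paley-Zygmund and Markov inequalities give $P(1/2\le Q/EQ\le24)\ge1/24$. Split $[1/2,24]$ into $n(z)$ intervals whose endpoints have ratio less than $z$. The variables $Q/EQ$ and $Q_*/EQ$ fall in the same interval with probability at least $1/\{576n(z)\}$. This bound does not involve $m$ or $\bS$. Taking $z=\sigma^2/\sigma_*^2$ proves (\ref{assoc}), since $P(\sigma>\sigma_*)>0$.

By Assumption \ref{a3}(c), sample means of functions of $(\sigma_t,\mathbf v_t)$ with bounded second moments obey the weak law of large numbers, even if the functions depend on $T$. To see this, truncate at a level $K$ and bound each covariance by $4K^2$ times the mixing coefficient. We use this law twice.

First, apply it to indicators of $\{q_t\le z\}$ on a finite grid of quantiles. By monotonicity, the empirical distribution function of the $q_t$ is uniformly consistent. Hence the entries of $\bD_*$ differ from $H(q_t)$ by $o_p(1)$, uniformly in $t$.

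Second, apply it to $H(q_t)w_t^2/s^2$ and to the squares and pairwise products of $1$, $w_t/s$ and $\bar x_t/(E\bar x_t^2)^{1/2}$. Their second moments are at most $3E\sigma_t^4$. Since $w_t$ is centered and uncorrelated with $\bar x_t$, we obtain $|\bw|^2=O_p(Ts^2)$ and $|\bP\bw|^2=o_p(Ts^2)$. With (\ref{assoc}) and $\|\bD_*\|_{\rm op}\le1$, this gives
\[
\bw'\bM\bD_*\bM\bw\ge\{c_0-o_p(1)\}Ts^2 .
\]

Now $\he=\bM\bw+\bM\bu$, $\tr\bD_*=0$ and $\|\bD_*\|\le\sqrt T$. By (\ref{null}), $\bu'\bM\bD_*\bM\bu=O_p(\sqrt T\tau^2)$. Conditioning on $\bX$ shows that $\bu'\bM\bD_*\bM\bw=O_p(\sqrt T\tau s)$. Both are $o_p(Ts^2)$, because $\sqrt Tg\to\infty$. Finally $\widehat\tau^2=O_p(\tau^2+s^2)$ and $\sqrt Tg/(1+g)\to\infty$. Hence $\Lambda_*\to\infty$ in probability.

(b) Take independent periods and $\bS=\bI$, so that Assumption \ref{a1} holds, and put $\rho=g_0/Eq$. Then $\mu\le2Eq$ and $Eq^2\le3E\sigma_t^4(Eq)^2$. Since $m\ge T$, we have $\cC+\cV=O(Tg_0^2)\to0$, and Theorem \ref{t1}(d) applies.

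(c) Take independent periods. Draw $\mathbf f$ uniformly from the unit sphere of $\one^\perp$, and let $\bS=\bI-(1-\varepsilon^2)\mathbf f\mathbf f'$. The variables $\xi_t=\mathbf f'\bx_t/\varepsilon$ are i.i.d.\ standard normal and independent of $\mathbf f$. Let $u_t$ and $\xi_t^*$ be further independent standard normal variables. Consider the two models
\[
y_t=\beta_1\bar x_t+\sqrt{g_0}\,\xi_t+u_t\qquad\text{and}\qquad y_t=\beta_1\bar x_t+\sqrt{g_0}\,\xi_t^*+u_t ,
\]
with $\beta_1\ne0$. The first has $\bd=\sqrt{g_0}\,\mathbf f/\varepsilon$ and gain $g_0$. The second belongs to $H_0$.

The $\bar x_t$ are independent of the other variables just introduced and of the $\tx_t$. Given $\bxi=(\xi_1,\ldots,\xi_T)'$, and after averaging over $\mathbf f$, the distribution of $(\tx_1,\ldots,\tx_T)$ is invariant under orthogonal maps of $\one^\perp$. It is therefore obtained from the distribution of the Gram matrix by a fixed Markov kernel. The Gram matrix is $\mathbf W+\varepsilon^2\bxi\bxi'$, where $\mathbf W$ is a $T\times T$ Wishart matrix with $m-2$ degrees of freedom, independent of $\bxi$.

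Since $m-2\ge T$, $\mathbf W$ has a Lebesgue density. Translation is continuous in $L^1$. So, as $\varepsilon\to0$, the joint distribution of $(\bX,\bxi,\bxi^*,\bu)$ converges in total variation to one under which these four components are independent. In this limit the two models give the same distribution of the data. The average power under the first model thus exceeds the average rejection probability under the second by an amount that tends to zero.
\end{proof}

\section{Evaluation of the Indices}\label{E}

\begin{proof}[Proof of Corollary \ref{c1}]
In (a) and (b), take $Ex=0$ and $Ex^2=1$. Then $Eq=m-1$ and $q/m\to1$ in probability, so $\mu/m\to1$. Hence
\[
\cC\asymp T^2/m,\qquad \cV\asymp T\,E(1\wedge|q-\mu|/m)^2 .
\]
Write $q=\sum_jx_j^2-m\bar x^2$, and apply (\ref{sym}) with $b=mE(x^21_{\{x^2\le m\}})$. Separating the event that some $x_j^2$ exceeds $m$ gives
\[
E(1\wedge|q-b|/m)^2\le mP(x^2>m)+\frac2mE(x^41_{\{x^2\le m\}})+2E\bar x^2 .
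\]
If $P(|x|>s)=O(s^{-\nu})$ with $2<\nu\le3$, the right side is $O(m^{1-\nu/2})$. For $\nu=3$ this gives $\cV=O(\cC^{1/2})$, and (a) follows from Theorem \ref{t1}(a).

For (b), note that $q\ge(x_{2i-1}-x_{2i})^2/2$ for each $i\le m/2$. These variables are independent, and each exceeds $3m$ with probability of order $m^{-\nu/2}$. So $P(q\ge3m)$ is at least of order $m^{1-\nu/2}$, and $\cV\asymp Tm^{1-\nu/2}$. This diverges exactly when $m=o(T^{2/(\nu-2)})$. Since $2/(\nu-2)>2$, divergence of $\cC$ implies the same condition.

In (c), the medians are bounded, so $a=\rho/(1+\rho\mu)$ is at least a constant multiple of $1\wedge\rho$. By (\ref{sym}),
\[
\cV\ge T(1\wedge a)^2E(1\wedge|q-\mu|)^2\ge\tfrac14T(1\wedge a)^2E(1\wedge|q-q'|)^2 .
\]
The last expectation has a positive limit, so $\cV\to\infty$.
\end{proof}

\begin{thebibliography}{17}

\bibitem[Andreou et~al.(2010)]{AGK}
E.~Andreou, E.~Ghysels, and A.~Kourtellos.
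Regression models with mixed sampling frequencies.
\emph{Journal of Econometrics}, 158:246--261, 2010.

\bibitem[Arias-Castro et~al.(2011)]{ACP}
E.~Arias-Castro, E.~J. Cand\`es, and Y.~Plan.
Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism.
\emph{Annals of Statistics}, 39:2533--2556, 2011.

\bibitem[Breusch and Pagan(1979)]{BP}
T.~S. Breusch and A.~R. Pagan.
A simple test for heteroscedasticity and random coefficient variation.
\emph{Econometrica}, 47:1287--1294, 1979.

\bibitem[Ghysels et~al.(2004)]{GSV}
E.~Ghysels, P.~Santa-Clara, and R.~Valkanov.
The MIDAS touch: Mixed data sampling regression models.
Working paper, 2004.

\bibitem[Goeman et~al.(2006)]{Goeman}
J.~J. Goeman, S.~A. van~de Geer, and H.~C. van Houwelingen.
Testing against a high dimensional alternative.
\emph{Journal of the Royal Statistical Society B}, 68:477--493, 2006.

\bibitem[Goldfeld and Quandt(1965)]{GQ}
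S.~M. Goldfeld and R.~E. Quandt.
Some tests for homoscedasticity.
\emph{Journal of the American Statistical Association}, 60:539--547, 1965.

\bibitem[Groenvik and Rho(2018)]{GR}
H.~Groenvik and Y.~Rho.
A self-normalizing approach to the specification test of mixed-frequency models.
\emph{Communications in Statistics - Theory and Methods}, 47:1913--1922, 2018.

\bibitem[Guo and Chen(2016)]{GC}
B.~Guo and S.~X. Chen.
Tests for high dimensional generalized linear models.
\emph{Journal of the Royal Statistical Society B}, 78:1079--1102, 2016.

\bibitem[Ingster et~al.(2010)]{ITV}
Y.~I. Ingster, A.~B. Tsybakov, and N.~Verzelen.
Detection boundary in sparse regression.
\emph{Electronic Journal of Statistics}, 4:1476--1526, 2010.

\bibitem[Kong and Valiant(2018)]{KV}
W.~Kong and G.~Valiant.
Estimating learnability in the sublinear data regime.
\emph{Advances in Neural Information Processing Systems}, 31, 2018.

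\bibitem[Lewbel(2012)]{Lewbel}
A.~Lewbel.
Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models.
\emph{Journal of Business \& Economic Statistics}, 30:67--80, 2012.

\bibitem[Liu and Rho(2018)]{LR}
Y.~Liu and Y.~Rho.
On the choice of instruments in mixed frequency specification tests.
arXiv:1809.05503, 2018.

\bibitem[Miller(2018)]{Miller}
J.~I. Miller.
Simple robust tests for the specification of high-frequency predictors of a low-frequency series.
\emph{Econometrics and Statistics}, 5:45--66, 2018.

\bibitem[Szroeter(1978)]{Szroeter}
J.~Szroeter.
A class of parametric tests for heteroscedasticity in linear econometric models.
\emph{Econometrica}, 46:1311--1327, 1978.

\bibitem[Tsybakov(2009)]{Tsybakov}
A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}.
Springer, 2009.

\bibitem[Verzelen and Gassiat(2018)]{VG}
N.~Verzelen and E.~Gassiat.
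Adaptive estimation of high-dimensional signal-to-noise ratios.
\emph{Bernoulli}, 24:3683--3710, 2018.

\bibitem[Zhong and Chen(2011)]{ZC}
P.-S. Zhong and S.~X. Chen.
Tests for high-dimensional regression coefficients with factorial designs.
\emph{Journal of the American Statistical Association}, 106:260--274, 2011.

\end{thebibliography}

\end{document}
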